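\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,parskip,hyperref}

\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\BAD}{\mathsf{BAD}}
\newcommand{\ket}[1]{|#1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{dfn}{Definition}

\title{Optimal lower bounds for adaptive learning of quantum phase states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the sample complexity of learning an $n$-qubit degree-$d$ phase state when the copies are measured one at a time and each measurement may depend on all earlier outcomes. For every fixed $d\ge3$ it is $\Theta(n^d)$. The lower bound was previously known for measurements chosen in advance, and for $d=2$ it is false, since adaptivity then reduces the cost from $\Theta(n^2)$ to $\Theta(n)$. Our bound allows arbitrary single-copy POVMs. It holds even if the learner only has to output a state of fidelity $2^{-0.99n}$ with the unknown one, and only with probability $2^{-o(n^2)}$. The proof rests on a decoupling inequality for exponential sums of random polynomials over $\FF$. We also show that entangled measurements attain their optimal sample complexity $O(n^{d-1})$ in polynomial time.
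\end{abstract}

\section{Introduction}

The number of copies needed to learn a quantum state depends on how the copies may be measured. A joint measurement of many copies requires quantum memory. Measuring one copy at a time does not, and it still leaves the experimenter free to choose each measurement after seeing the earlier outcomes. A basic question is whether this classical feedback can replace quantum memory.

We study this question for phase states. Let $\calP(n,d)$ be the space of polynomial functions $f:\FF^n\to\FF$ of degree at most $d$. The phase state of $f$ is
\[
\ket{\psi_f}=2^{-n/2}\sum_{x\in\FF^n}(-1)^{f(x)}\ket{x}.
\]
These states include graph states ($d=2$) and hypergraph states ($d\ge3$). Learning $\ket{\psi_f}$ means identifying $f$ up to its constant term. Arunachalam, Bravyi, Dutt and Yoder~\cite{ABDY} showed that this takes $\Theta(n^d)$ copies with separable (single-copy) measurements and $\Theta(n^{d-1})$ copies with entangled measurements.

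Their separable lower bound assumes that the measurements do not depend on earlier outcomes. This assumption turned out to matter: Bittel, Eisert, Gong, Mele and Schatzki~\cite{BEGMS} recently learned every stabilizer state, and hence every degree-$2$ phase state, from $O(n)$ adaptive single-copy measurements. So for $d=2$ feedback removes the whole gap between separable and entangled measurements. In this work we show that for every larger degree it saves at most a constant factor.

\subsection{Summary of contributions and applications}

Throughout, $d$ is fixed and $n$ is sufficiently large. An \emph{adaptive separable protocol} applies an arbitrary POVM to each copy in turn and then discards that copy. The POVM may depend on all earlier outcomes, and classical computation is unrestricted. Our main result is the following.

\begin{theorem}\label{thm:main}
For every $d\ge3$ and $\beta>0$ there is $c>0$ with the following property. Let $f\in\calP(n,d)$ be uniformly random, and run an adaptive separable protocol on $M\le cn^d$ copies of $\ket{\psi_f}$. With probability at least $1-2^{-cn^2}$, the posterior probability of the true $f$ given the outcomes is at most $2^{\beta n^d}/|\calP(n,d)|$.
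\end{theorem}

Taking $\beta<1/d!$ shows that such a protocol learns $f$ with probability $2^{-\Omega(n^2)}$. The $O(n^d)$-copy algorithm of~\cite{ABDY}, which uses nonadaptive single-qubit measurements, is therefore optimal among all adaptive separable protocols. In Section~\ref{sec:applications} we deduce the same lower bound for very weak approximate learning and for generalized phase states.

Our second result is much simpler. It answers the binary case of a question in~\cite{ABDY}, where the entangled algorithm takes exponential time.

\begin{theorem}\label{thm:entangled}
For every $d\ge2$, a polynomial-time algorithm with entangled measurements learns any $f\in\calP(n,d)$ from $O(n^{d-1})$ copies of $\ket{\psi_f}$ with probability $1-2^{-\Omega(n)}$.
\end{theorem}

\begin{table}[h]
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
Degree & Measurements & Previously known & This work\\ \hline
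$d\ge2$ & Separable, nonadaptive & $\Theta(n^d)$ \cite{ABDY} & \\ \hline
$d=2$ & Separable, adaptive & $\Theta(n)$ \cite{BEGMS} & \\ \hline
$d\ge3$ & Separable, adaptive & $\Omega(n^{d-1})$ and $O(n^d)$ \cite{ABDY} & $\Theta(n^d)$\\ \hline
$d\ge3$ & Entangled & $\Theta(n^{d-1})$, exponential time \cite{ABDY} & polynomial time\\ \hline
\end{tabular}
\caption{Sample complexity of learning $n$-qubit binary phase states of fixed degree $d$.}
\end{table}

\paragraph{Related work.} To our knowledge, the best previous lower bound for general adaptive separable protocols with $d\ge3$ was the Holevo bound $\Omega(n^{d-1})$. Arunachalam and Schatzki~\cite{AS} extended the nonadaptive bound for $d=2$ to learners with limited quantum memory. For entangled measurements, Alrabiah et al.~\cite{AAGW} characterized the learning problem in terms of syndrome distributions, and Zhou and Leditzky~\cite{ZL} extended the $O(n^{d-1})$ sample bound to larger alphabets. Adaptive lower bounds are known for tomography of general mixed states~\cite{LN,CHLLS}. Like Chen et al.~\cite{CHLLS}, we prove that the posterior does not concentrate.

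\subsection{Proof sketch}

The nonadaptive argument shows that one measurement of a uniformly random phase state yields $O(1)$ bits. An adaptive learner faces a nonuniform posterior, and some kinds of partial knowledge make later measurements more informative. For example, suppose that all second derivatives of $f$ along a subspace $V$ are known. The learner can measure the coset of $V$, cancel the known phases, and read off $\dim V$ first derivatives from one copy. For $d=2$ a second derivative is a single bit and is cheap to learn. We have to show that for $d\ge3$ knowledge of this kind cannot be bootstrapped.

\paragraph{One measurement.} The information gained from a measurement is controlled by a sum of signs $(-1)^{f(x_1)+\dots+f(x_4)}$ with coefficients determined by the POVM. We prove a decoupling theorem for such sums with arbitrary coefficients. It implies that the gain is $O(1)$ unless one of three things is atypical for the chosen POVM: $f$ itself, the first derivatives of $f$ in at most two directions, or a second derivative of $f$. For sums over single points, related tail bounds appear in~\cite{BHL,AGMR,GGHNY}.

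\paragraph{Many measurements.} We introduce an observer who maintains a subspace $W$ and conditions on all derivatives of $f$ along $W$. Whenever the outcomes contain about $n^{d-1}$ bits of information on the derivatives in one or two new directions, the observer adds these directions to $W$. This adapts the density-restoring method of~\cite{GPW}. The observer also adds a plane to $W$ whenever its second derivative is atypical. The main difficulty is to show that this happens rarely, although the learner chooses its measurements adaptively. We do so with an iterated norm of the likelihood function, which barely grows under a measurement. The norm is monotone, so we may discard the polynomials on which the posterior has become too large, as in the truncation arguments for time-space lower bounds~\cite{GRT}.

\subsection{Open questions}

\emph{Growing degree.} Our constants depend on $d$, and we make no claim when $d$ grows with $n$.

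\emph{Few-copy measurements.} The algorithm of Theorem~\ref{thm:entangled} stores all its copies at once. Can measurements on two copies at a time learn cubic phase states from $o(n^3)$ copies?

\paragraph{Organization.} Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:sums} proves the estimates on exponential sums. Sections~\ref{sec:adaptive} and~\ref{sec:entangled} prove Theorems~\ref{thm:main} and~\ref{thm:entangled}. Section~\ref{sec:applications} gives applications.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Expectations over finite sets are uniform unless stated otherwise, and the \emph{density} of a subset is its uniform probability. We write $a_+=\max(a,0)$ and set $0/0=0$. A \emph{plane} is a two-dimensional linear subspace. An \emph{extension} of a subspace $W$ is a subspace $W'\supset W$ with $\dim(W'/W)\in\{1,2\}$. A subspace of $\FF^n$ has at most $4^n$ extensions. We often use $\dim\calP(n,r)\le2n^r$.

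\subsection{Boolean functions}

For a vector $a\neq0$ and a plane $\pi$, put $D_af(x)=f(x)+f(x+a)$ and $D_\pi f(x)=\sum_{a\in\pi}f(x+a)$. If $f\in\calP(n,d)$ is uniform, then $D_af$ is a uniform polynomial of degree at most $d-1$ on $\FF^n/\langle a\rangle$, and $D_\pi f$ is a uniform polynomial of degree at most $d-2$ on $\FF^n/\pi$. To see this, change coordinates and expand
\begin{equation}\label{eq:expand}
f=f_0+x_1f_1+x_2f_2+x_1x_2f_3,
\end{equation}
where the $f_i$ are independent uniform polynomials in $x_3,\dots,x_n$ of degrees at most $d,d-1,d-1,d-2$.

For a subspace $W\subseteq\FF^n$, a \emph{$W$-class} is a coset in $\calP(n,d)$ of the space of polynomials invariant under translation by $W$. Thus the $W$-class of $f$ records $D_af$ for all $a\in W$. There are at most $2^{2n^{d-1}\dim W}$ such classes. For a function $u$ on $\calP(n,d)$, let $u^W(f)$ be the average of $u$ over the $W$-class of $f$. These averaging operators commute, since they average over subgroups of an abelian group. We have $u^{0}=\EE u$, and $u^{\FF^n}=u$ whenever $u(f)=u(f+1)$ for all $f$.

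In each $W$-class $\calA$ fix a representative $f_\calA$. Writing $f=f_\calA+g$ identifies $\calA$ with the space $\calP(n',d)$ of polynomials $g$ on $\FF^n/W$, where $n'=n-\dim W$. For a plane $\pi\subseteq\FF^n/W$, a \emph{$\pi$-cell} of $\calA$ is a level set of the map $f\mapsto D_\pi g$. The cells have equal size, and there are at most $2^h$ of them, where
\[
h=2n^{d-2}.
\]
If $W'/W\supseteq\pi$, then each $\pi$-cell is a union of $W'$-classes.

\begin{dfn}
A function $v\ge0$ on a $W$-class is \emph{$(\alpha,b)$-bounded} if $v\le2^{\alpha n}b$ and $v^{W'}\le2^\alpha b$ for every extension $W'$ of $W$.
\end{dfn}

\subsection{Measurements}

We use the standard likelihood-ratio description of adaptive protocols; see, e.g.,~\cite{CCHL}. Refining a POVM only helps the learner, so we may assume that its elements have rank one. A measurement is then a probability distribution $\mu$ on unit vectors $\phi$ with $\EE_\mu[\phi\phi^*]=I/2^n$. Outcomes may carry classical labels, which accounts for randomized protocols. On the state $\ket{\psi_f}$, the outcome has density
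\[
R_\phi(f)=\Big|\sum_x\overline{\phi_x}(-1)^{f(x)}\Big|^2
\]
with respect to $\mu$.

Let $\mu_t$ be the $t$-th measurement, which is determined by the first $t-1$ outcomes, and let $\phi_t$ be its outcome. Put $R_t=R_{\phi_t}$ and $L_t=R_1\cdots R_t$, with $L_0=1$. Let $P$ be the joint law of a uniform $f$ and the outcomes. Let $Q$ be the law under which $f$ is uniform and, independently of $f$, each $\phi_t$ is drawn from $\mu_t$. If $\xi$ depends on $f$ and the first $t$ outcomes, then $\EE_P\xi=\EE_Q[L_t\xi]$. Given these outcomes and the $W$-class of $f$, the posterior density of $f$ on its class is $L_t/L_t^W$.

On a $W$-class $\calA$, define $\phi'_y=\sum_{x\in y}\phi_x(-1)^{f_\calA(x)}$ for $y\in\FF^n/W$. Then for every $W'\supseteq W$,
\begin{equation}\label{eq:quotient}
R_\phi^{W'}(f)=\sum_{y+y'\in W'/W}\overline{\phi'_y}\,\phi'_{y'}(-1)^{g(y)+g(y')}.
\end{equation}
Indeed, these terms of $R_\phi$ are constant on $W'$-classes, and averaging over the linear functions that vanish on $W'$ cancels all other terms. We also have
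\begin{equation}\label{eq:isotropic}
R_\phi^W=\|\phi'\|^2\le|W|,\qquad \EE_\mu[\phi'\phi'^*]=I/2^{n'},\qquad \EE_\mu R_\phi^W=1.
\end{equation}

\section{Exponential sums of random polynomials}\label{sec:sums}

For $c:(\FF^n)^\ell\to\mathbb{C}$, define
\[
F_c(f)=\sum_{x_1,\dots,x_\ell}c(x_1,\dots,x_\ell)(-1)^{f(x_1)+\dots+f(x_\ell)}.
\]
We write $\|c\|$ for the Euclidean norm and $c|C$ for the function $c\one_C$. We view a tuple as an $\ell\times n$ matrix, whose columns lie in $\FF^\ell$.

\subsection{A decoupling theorem}

Call a set of tuples \emph{balanced} if there is a subspace $U\subseteq\FF^\ell$ with $U\subseteq U^\perp$ such that the difference of any two tuples in the set has all its columns in $U$. Vectors in such a $U$ have even weight, so $x_1+\dots+x_\ell$ is constant on a balanced set.

\begin{theorem}\label{thm:decoupling}
Let $r\ge2$, $\ell\ge1$ and $\gamma>0$. There are $\delta>0$ and, for all large $n$, a family $\mathcal C$ of balanced sets, with each tuple lying in $O(1)$ of them, such that the following holds. For every $c$, all but a $2^{-\delta n^r}$ fraction of $f\in\calP(n,r)$ satisfy
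\[
|F_c(f)|^2\le2^{\gamma n}\sum_{C\in\mathcal C}|F_{c|C}(f)|^2.
\]
\end{theorem}

For $\ell=1$ balanced sets are single points. After adjusting $\gamma$, the theorem therefore gives
\begin{equation}\label{eq:level1}
\Pr_{f\in\calP(n,r)}\Big[\Big|\sum_xc(x)(-1)^{f(x)}\Big|^2>2^{\gamma n}\|c\|^2\Big]\le2^{-\delta n^r}.
\end{equation}

We prove the theorem by induction on $r$, using two lemmas. Let $\ev(z)$ denote the linear functional $g\mapsto g(z)$.

\begin{lemma}\label{lem:fewsums}
Suppose that $r=1$, or that Theorem~\ref{thm:decoupling} holds in degree $r$. For all $\ell\ge1$ and $\gamma>0$ there is $\kappa>0$ such that, for large $m$ and every subspace $K\subseteq\calP(m,r)^*$ of dimension at most $\kappa m^r$, the set
\[
\Delta=\{z_1+\dots+z_\ell:\ \ev(z_1)+\dots+\ev(z_\ell)\in K\}
\]
has size at most $2^{\gamma m}$.
\end{lemma}

\begin{proof}
The functional $\sum_i\ev(z_i)$ determines $\sum_iz_i$, so $|\Delta|\le|K|$. This settles $r=1$. For $r\ge2$, pick one tuple for each element of $\Delta$, and let $c$ be the indicator of the chosen tuples. Every polynomial $g$ annihilated by $K$ has $F_c(g)=|\Delta|$, and these polynomials have density at least $2^{-\kappa m^r}$. Apply Theorem~\ref{thm:decoupling} with $\gamma/2$ and take $\kappa<\delta$, so that its inequality holds for one such $g$. A balanced set contains at most one chosen tuple. Hence $|\Delta|^2\le O(2^{\gamma m/2})|\Delta|$.
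\end{proof}

For the second lemma, single out a block of $m$ coordinates. Write a tuple as $(z,u)$, where $z=(z_1,\dots,z_\ell)$ consists of the columns in the block. For a subspace $K\subseteq\calP(m,r-1)^*$, put
\[
T_K(z)=\Big\{v\in\FF^\ell:\ \sum_iv_i\,\ev(z_i)\in K\Big\}.
\]
Partition the tuples with first part $z$ by putting $(z,u)$ and $(z,u')$ together when all columns of $u+u'$ lie in $T_K(z)$. Let $S_K(z)$ be the sum of $|F_{c|C}(f)|^2$ over the parts $C$, and let $c|z$ be the restriction of $c$ to their union.

\begin{lemma}\label{lem:block}
Fix $c$ and an integer $w\ge1$. For all but a $2^{-mw}$ fraction of $f\in\calP(n,r)$, there is a subspace $K$ of dimension at most $\ell w$ such that
\begin{equation}\label{eq:block}
|F_{c|z}(f)|^2\le2^{(\ell+1)m}S_K(z)\qquad\text{for all }z.
\end{equation}
\end{lemma}

\begin{proof}
Collect the monomials that contain exactly one variable outside the block. This gives $f(z_i,u_i)=q(z_i)\cdot u_i+f'(z_i,u_i)$, where the coordinates of $q$ are independent uniform elements of $\calP(m,r-1)$, independent of $f'$. Fix $f'$.

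Fix $K$ and $z$, and condition on the values of all functionals in $K$ on all coordinates of $q$. The columns of the matrix with rows $q(z_1),\dots,q(z_\ell)$ are then independent, and each is uniform on a coset of $T_K(z)^\perp$. So the product of the signs of $(z,u)$ and $(z,u')$ is constant if the tuples lie in the same part, and has mean zero otherwise. Thus $S_K(z)$ is constant and equals the conditional mean of $|F_{c|z}|^2$. By Markov's inequality, $z$ violates~\eqref{eq:block} with conditional probability at most $2^{-(\ell+1)m}$.

Suppose that no suitable $K$ exists. Start with $K=0$, and repeatedly find a violating $z$ and add $\ev(z_1),\dots,\ev(z_\ell)$ to $K$. This produces a sequence of $w$ violations. For a fixed sequence, each violation is determined by the values conditioned on at the next step. The whole sequence therefore occurs with probability at most $2^{-(\ell+1)mw}$. There are $2^{\ell mw}$ sequences.
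\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decoupling}]
By induction, Lemma~\ref{lem:fewsums} is available in degree $r-1$. Divide the coordinates into $B=\lceil3\ell(2\ell+1)/\gamma\rceil$ blocks of nearly equal size, each at most $m=\lceil n/B\rceil$, and put $\gamma'=\gamma/(3\ell)$.

A \emph{shape} is a sequence $\bU=(U_1,\dots,U_B)$ of subspaces of $\FF^\ell$, and its \emph{span} is $U=U_1+\dots+U_B$. A \emph{box} of shape $\bU$ is a coset of the space of tuples whose columns in block $i$ lie in $U_i$ for every $i$. Call a shape \emph{terminal} if $U\subseteq U^\perp$, and let $\mathcal C$ consist of all boxes of terminal shapes. There are $O(1)$ shapes, and the boxes of each shape partition the tuples. Let $S(\bU)$ be the sum of $|F_{c|C}(f)|^2$ over the boxes $C$ of shape $\bU$.

Apply Lemma~\ref{lem:block} to $c|C$ for every box $C$ and every block. Choose $w=\Theta(m^{r-1})$ small enough that Lemma~\ref{lem:fewsums}, with parameter $\gamma'$ and at most $\ell$ summands, applies to each resulting $K$. There are $2^{O(n)}$ boxes and $r\ge2$, so the total failure probability is $2^{-\Omega(n^r)}$. Fix an $f$ for which nothing fails.

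Let $\bU$ be nonterminal. Choose $v\in U\setminus U^\perp$ and a block $i$ with $U_i\not\subseteq v^\perp$. Let $\bU'$ be obtained by replacing $U_i$ with $U_i\cap v^\perp$. For a subspace $T$ with $v\notin T$, let $\bU^T$ be obtained by replacing $U_i$ with $0$ and intersecting all other entries with $T$.

Take a box $C$ of shape $\bU$ and its subspace $K$ for block $i$. The set $\Delta=\{v^\top z:v\in T_K(z)\}$ has size at most $2^{\gamma'm}$. Split $C$ according to whether $v^\top z\in\Delta$. The first part is a union of at most $|\Delta|$ boxes of shape $\bU'$. The second part involves at most $2^{\ell m}$ values of $z$. For each of them $v\notin T_K(z)$, and~\eqref{eq:block} gives a bound in terms of boxes of shape $\bU^{T_K(z)}$ inside $C$. Applying Cauchy--Schwarz and summing over $C$ gives
\[
S(\bU)\le2^{\gamma'm+1}S(\bU')+2^{(2\ell+1)m+1}\sum_{T:\,v\notin T}S(\bU^T).
\]

Iterate this inequality, starting from $S(\FF^\ell,\dots,\FF^\ell)=|F_c(f)|^2$. Every replacement decreases $\sum_i\dim U_i$, so every branch reaches a terminal shape within $\ell B$ steps. The span never grows, and passing to $\bU^T$ removes $v$ from it, so a branch has at most $\ell$ steps of the second kind. The total coefficient of each terminal shape is therefore
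\[
O\big(2^{\gamma'm\ell B+\ell(2\ell+1)m}\big)=O(2^{2\gamma n/3})\le2^{\gamma n}.\qedhere
\]
\end{proof}

\subsection{Sums over pairs and quadruples}

From here until the end of Section~\ref{sec:adaptive}, we assume $d\ge3$.

\begin{dfn}
A subset of $\calP(n,d)$ is \emph{$\delta$-thin} if it is contained in a set $E_*\cup\bigcup_VE_V$, where $V$ ranges over subspaces of dimension $1$ or $2$, the set $E_*$ has density at most $2^{-\delta n^d}$, and each $E_V$ is a union of $V$-classes of total density at most $2^{-\delta n^{d-1}}$.
\end{dfn}

Since $d-1\ge2$, a union of $2^{O(n)}$ sets that are $\delta$-thin is $(\delta/2)$-thin.

\begin{lemma}\label{lem:level24}
For every $\gamma>0$ there is $\delta>0$ such that the following holds. Let $\ell\in\{2,4\}$, and let $c$ be supported on $\ell$-tuples of distinct points, with $\|c\|\le1$. Then, outside a $\delta$-thin set,
\[
|F_c(f)|^2\le2^{\gamma n}\Big(1+\sum_{\text{planes }\pi}\Gamma_\pi(f)\Big).
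\]
Here $\Gamma_\pi\ge0$ is a function of $D_\pi f$, with $\sum_\pi\EE\Gamma_\pi\le1$ and $\Gamma_\pi\le2^n\,\EE\Gamma_\pi$. If $\ell=2$, all $\Gamma_\pi$ are zero.
\end{lemma}

\begin{proof}
We use Theorem~\ref{thm:decoupling} and~\eqref{eq:level1} with $\gamma'=\gamma/4$. Discard the exceptional set of Theorem~\ref{thm:decoupling}. It remains to bound $F_{c|C}$ for each of the $2^{O(n)}$ sets $C\in\mathcal C$ that meet the support of $c$. Note that $\sum_C\|c|C\|^2=O(1)$.

If $\ell=2$, then $C$ consists of pairs $(x,x+a)$ for a fixed $a\ne0$. Apply~\eqref{eq:level1} to $D_af$ on $\FF^n/\langle a\rangle$. Passing to this quotient merges the coefficients in groups of bounded size, which increases their norm by at most a constant factor. Outside a union of $\langle a\rangle$-classes of density $2^{-\Omega(n^{d-1})}$, we get $|F_{c|C}|^2\le O(2^{\gamma'n})\|c|C\|^2$.

Let $\ell=4$. Up to a permutation of positions, every $U\subseteq U^\perp$ lies in $\langle1100,0011\rangle$. So $C$ consists of tuples $(x,x+a,y,y+b)$ with fixed nonzero $a,b$, whose sign is $(-1)^{D_af(x)+D_bf(y)}$.

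\emph{Case 1: $a\ne b$.} Choose coordinates with $a=e_1$ and $b=e_2$, and fix the first two coordinates of $x$ and $y$ in one of $16$ ways. By~\eqref{eq:expand}, the two derivatives become $g_1=f_1+x_2f_3$ and $g_2=f_2+y_1f_3$, which are independent and uniform in $\calP(n-2,d-1)$. Apply~\eqref{eq:level1} to the sum over $y$ for every $x$. Then fix $g_2$ and apply it to the sum over $x$. Outside a union of $\langle a,b\rangle$-classes of density $2^{-\Omega(n^{d-1})}$, we get $|F_{c|C}|^2\le O(2^{2\gamma'n})\|c|C\|^2$.

\emph{Case 2: $a=b$.} Now $F_{c|C}(f)=F_{c'}(D_af)$, where $c'$ is supported on pairs of distinct points of $\FF^n/\langle a\rangle$ and $\|c'\|=O(\|c|C\|)$. Apply Theorem~\ref{thm:decoupling} in degree $d-1$. Outside a union of $\langle a\rangle$-classes of density $2^{-\Omega(n^{d-1})}$,
\[
|F_{c|C}(f)|^2\le2^{\gamma'n}\sum_{C'}|F_{c'|C'}(D_af)|^2.
\]
The pairs in a contributing set $C'$ have a fixed nonzero difference, which together with $a$ spans a plane $\pi$. Hence
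\[
F_{c'|C'}(D_af)=\sum_{y\in\FF^n/\pi}c''(y)(-1)^{D_\pi f(y)},\qquad\|c''\|=O(\|c'|C'\|).
\]
Because $d-2\ge1$, the values of $D_\pi f$ on $\FF^n/\pi$ are uniform and pairwise independent. The squared modulus of this sum thus has mean $\|c''\|^2$, and it never exceeds $2^n\|c''\|^2$.

Let $\Gamma_\pi$ be the sum of these squared moduli over all $(C,C')$ that give the plane $\pi$, divided by a constant large enough that $\sum_\pi\EE\Gamma_\pi\le1$. Summing over $C$ proves the inequality with the factor $O(2^{3\gamma'n})\le2^{\gamma n}$. The union of the discarded sets is $\delta$-thin for some constant $\delta>0$.
\end{proof}

\section{Learning using adaptive separable measurements}\label{sec:adaptive}

\subsection{A single measurement}

We measure the information gained from $\mu$, beyond the $W$-class of $f$, by
\[
H_\mu^W(f)=\EE_{\phi\sim\mu}\big[R_\phi(f)^2/R_\phi^W(f)\big].
\]
For a function $\xi$ of the outcome, write $\|\xi\|_\mu=(\EE_\mu|\xi|^{20})^{1/20}$. For functions on a class, $\|\cdot\|_p$ is the $L^p$ norm under the uniform distribution. Put $\eta=2^{-n/40}$.

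Part (a) below says that a bounded distribution on a class predicts almost the same outcome statistics as the uniform one. Part (b) describes the polynomials with a large gain.

\begin{prop}\label{prop:one}
There is $\delta>0$ such that the following holds for every subspace $W$ with $\dim W\le n/100$, every $W$-class $\calA$ and every measurement $\mu$.
\begin{enumerate}
\item[(a)] If $v$ is $(\delta n^{d-1},b)$-bounded on $\calA$ and $\EE_\calA v\le b$, then for every subspace $W'\supseteq W$,
\[
\big\|\EE_\calA[vR_\phi^{W'}]-R_\phi^W\,\EE_\calA v\big\|_\mu\le\eta b.
\]
\item[(b)] There are a set $E\subseteq\calA$ and functions $0\le G_\pi\le2^n$ on $\calA$, indexed by the planes $\pi\subseteq\FF^n/W$, such that:
\begin{enumerate}
\item[(i)] $\EE_\calA[v\one_E]\le2^{-\delta n^{d-1}}b$ for every $(\delta n^{d-1},b)$-bounded $v$;
\item[(ii)] $G_\pi$ is constant on $\pi$-cells, and $\sum_\pi\|G_\pi\|_{20/19}\le2^{-n/2}$;
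\item[(iii)] if $f\notin E$ and $\sum_\pi G_\pi(f)\le1$, then $H_\mu^W(f)\le8$.
\end{enumerate}
\end{enumerate}
\end{prop}

\begin{proof}
Identify $\calA$ with $\calP(n',d)$, where $n'\ge0.99n$. All exceptional sets below are $\delta_0$-thin for a constant $\delta_0>0$. If $E$ is such a set and $v$ is $(\delta n^{d-1},b)$-bounded, then
\begin{equation}\label{eq:thin}
\EE_\calA[v\one_E]\le\big(2^{\delta n^d-\delta_0n'^d}+4^n2^{\delta n^{d-1}-\delta_0n'^{d-1}}\big)b\le2^{-\delta n^{d-1}}b,
\end{equation}
provided that $\delta$ is small enough in terms of $\delta_0$ and $d$.

(a) We may assume $b=1$. By~\eqref{eq:quotient}, the quantity to be bounded is $\xi=\phi'^*T\phi'$. Here $T_{yy'}=\EE_\calA[v(-1)^{g(y)+g(y')}]$ when $y+y'$ is a nonzero element of $W'/W$, and $T_{yy'}=0$ otherwise. If $T\ne0$, apply Lemma~\ref{lem:level24} to $c=T/\|T\|_F$ with $\gamma=1/200$. Since $|F_c|\le2^n$ everywhere,~\eqref{eq:thin} gives
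\[
\|T\|_F=\EE_\calA[vF_c]\le2^{n/400}+2^{n-\delta n^{d-1}}\le2^{n/200}.
\]
By~\eqref{eq:isotropic}, we have $|\xi|\le2^{0.015n}$ and $\EE_\mu|\xi|^2\le|W|\,2^{-n'}\|T\|_F^2\le2^{-0.97n}$. Therefore $\EE_\mu|\xi|^{20}\le2^{-0.7n}\le\eta^{20}$.

(b) Let $\chi=\phi'/\|\phi'\|$, with $\phi$ drawn from the probability measure $R_\phi^W\,d\mu$. Then $\EE[\chi\chi^*]=I/2^{n'}$ and
\[
H_\mu^W(f)=\EE_\chi\Big|\sum_y\overline{\chi_y}(-1)^{g(y)}\Big|^4.
\]
The random variables $2^{n'/2}\chi_y$ are orthonormal, and so are their conjugates. By Bessel's inequality, every random vector $w$ with $\|w\|\le1$ satisfies
\begin{equation}\label{eq:bessel}
\sum_{y,i}|\EE[\chi_yw_i]|^2\le2^{-n'},
\end{equation}
and the same holds with $\overline{\chi_y}$.

Expand the fourth power. Quadruples in which every point occurs an even number of times contribute a constant of modulus at most $3$. Quadruples of distinct points contribute $F_{c_4}(g)$, where $\|c_4\|^2\le2^{-n'}$ by~\eqref{eq:bessel}. The rest are rearrangements of $(y,y',z,z)$ with $y\ne y'$, and they contribute $F_{c_2}(g)$. By inclusion--exclusion on whether $z\in\{y,y'\}$, the coefficient $c_2(y,y')$ is a fixed linear combination of $O(1)$ terms of the forms
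\[
\EE\Big[\chi_y\chi_{y'}\sum_z\chi_z^2\Big],\qquad\EE[\chi_y\chi_{y'}^3],\qquad\EE[\chi_{y'}\chi_y^3],
\]
with some factors conjugated. So~\eqref{eq:bessel} gives $\|c_2\|^2=O(2^{-n'})$.

Apply Lemma~\ref{lem:level24} with $\gamma=1/4$ to rescalings of $c_2$ and $c_4$, the latter by $2^{n'/2}$. Let $E$ be the union of the two thin sets, and put $G_\pi=2^{-3n'/4}\Gamma_\pi\le2^n$. Then (i) is~\eqref{eq:thin}. Outside $E$ we have $|F_{c_2}|\le1$ and $|F_{c_4}|^2\le1+\sum_\pi G_\pi$, which proves (iii). Finally,
\[
\sum_\pi\|G_\pi\|_{20/19}\le\sum_\pi\|G_\pi\|_1^{19/20}\|G_\pi\|_\infty^{1/20}\le2^{n'/20-3n'/4}\le2^{-n/2}.\qedhere
\]
\end{proof}

\subsection{The observer and the proof of Theorem~\ref{thm:main}}

Take $\delta$ from Proposition~\ref{prop:one} and set
\[
\rho=\min(\delta/4,\beta/2),\qquad\lambda=\rho n^{d-1},\qquad k=\lfloor\varepsilon n\rfloor,\qquad J=10k.
\]
The constant $\varepsilon>0$ is chosen so small that $22\varepsilon\le1/100$, $44\varepsilon\le\beta/2$, and each factor written below as $2^{O(kn)}$ or $2^{O(kh)}$ is at most $2^{\lambda/10}$. This is possible because the implied constants are absolute and $kn\le kh\le2\varepsilon n^{d-1}$. We consider a protocol with $M\le\lambda k/6$ measurements.

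For $t<M$, apply Proposition~\ref{prop:one}(b) to $\mu_{t+1}$ on every $W$-class. This defines a set $E^{W,t}\subseteq\calP(n,d)$ and functions $G_\pi^{W,t}$, all determined by the first $t$ outcomes.

Say that $W$ is \emph{$\alpha$-spread at time $t$}, for a given $f$, if
\[
L_t(f)\le2^{\alpha n}L_t^W(f)\quad\text{and}\quad L_t^{W'}(f)\le2^\alpha L_t^W(f)\ \text{ for every extension }W'\text{ of }W.
\]
The condition for $W'$ is constant on $W'$-classes. Consequently,
\begin{equation}\label{eq:truncated}
L_t\cdot\one[W\text{ is $\alpha$-spread at time }t]\quad\text{is $(\alpha,L_t^W)$-bounded on each $W$-class.}
\end{equation}

The observer in Algorithm~\ref{alg:observer} sees $f$ and the outcomes. It is only a tool of the analysis and has no effect on the protocol. Its subspace always has dimension at most $2k+2J=22k$.

\begin{algorithm}[h]
\caption{The observer}\label{alg:observer}
Start with $W=0$. For each $t=0,\dots,M-1$, after the first $t$ measurements, repeatedly carry out the first instruction that applies.
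\begin{algorithmic}[1]
\State If $L_t(f)>2^{\lambda n}L_t^W(f)$, or $k$ derivative moves or $J$ plane moves have been made, \textbf{abort}.
\State \emph{Derivative move.} If an extension $W'$ has $L_t^{W'}(f)>2^\lambda L_t^W(f)$, replace $W$ with such a $W'$.
\State \emph{Plane move.} If $\sum_\pi G_\pi^{W,t}(f)>1$, pick $\pi$ with probability proportional to $G_\pi^{W,t}(f)$, and replace $W$ with the preimage of $\pi$ in $\FF^n$.
\State Proceed to measurement $t+1$.
\end{algorithmic}
\end{algorithm}

We first exclude three bad events. In their definitions, $W$ ranges over subspaces of dimension at most $22k$. All likelihoods evaluated at the true $f$ are positive almost surely under $P$.

\paragraph{Information is rarely lost.} Let $\BAD_1$ be the event that
\[
L_s^{W'}/L_s^W>2^\lambda\,L_t^{W'}/L_t^W
\]
for some $0\le s\le t\le M$, some $W$, and some $W'$ that is an extension of $W$ or equals $\FF^n$. For fixed choices, averaging first over $W'$-classes and then over $W$-classes gives
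\[
\EE_P\Big[\frac{L_s^{W'}L_t^W}{L_s^WL_t^{W'}}\Big]\le\EE_Q\Big[\frac{L_s^{W'}}{L_s^W}L_t^W\Big]\le\EE_QL_t^W=1.
\]
Markov's inequality and a union bound give $P(\BAD_1)\le2^{O(kn)-\lambda}$.

\paragraph{Exceptional sets are avoided.} Let $\BAD_2$ be the event that, for some $t<M$ and some $W$, the subspace $W$ is $\lambda$-spread at time $t$ and $f\in E^{W,t}$. By~\eqref{eq:truncated} and Proposition~\ref{prop:one}(b)(i), $P(\BAD_2)\le2^{O(kn)-\lambda}$.

\paragraph{Products stay near their means.} A \emph{schedule} $\sigma$ describes a possible initial segment of the observer's run. It lists the time, type and new subspace of each move, and the number $t$ of measurements made. There are $2^{O(kn)}$ schedules. For a fixed schedule, let $W(s)$ be the subspace held during measurement $s$, and define
\begin{align*}
A_\sigma&=\prod_{s\le t}\frac{R_s}{R_s^{W(s)}}\,\one\big[H_{\mu_s}^{W(s)}\le8\big],\\
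B_\sigma&=\prod_{s\le t}\frac{R_s^{W(s)}L_{s-1}^{W(s)}}{L_s^{W(s)}}\ \prod_{\substack{\text{plane moves }W\to W'\\ \text{at time }s}}\frac{L_s^W}{L_s^{W'}}.
\end{align*}
Given $f$ and the earlier outcomes, each factor of $A_\sigma$ has mean at most $8$. Thus $\EE_PA_\sigma\le8^M$.

For $B_\sigma$, follow the schedule in order and condition on the outcomes so far and the current $W$-class of $f$. This information increases along the schedule. The next outcome has density $L_s^W/L_{s-1}^W$ with respect to $\mu_s$, so a measurement factor has conditional mean at most $\EE_{\mu_s}R_\phi^W=1$. The posterior density of $f$ is $L_s/L_s^W$, so a plane-move factor also has conditional mean at most $1$. Thus $\EE_PB_\sigma\le1$.

Let $\BAD_3$ be the event that $A_\sigma>2^{3M+\lambda}$ or $B_\sigma>2^\lambda$ for some $\sigma$. Again $P(\BAD_3)\le2^{O(kn)-\lambda}$.

The remaining ingredient is the following lemma, which we prove in Section~\ref{sec:planes}.

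\begin{lemma}\label{lem:planes}
The probability that $\BAD_1$ does not occur and the observer makes $J$ plane moves is at most $2^{-kn}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With probability $1-2^{-\Omega(n^2)}$, no bad event occurs and there are fewer than $J$ plane moves. Assume that this is the case.

Whenever the observer proceeds to a measurement, $W$ is $\lambda$-spread and $\sum_\pi G_\pi^{W,t}(f)\le1$. As $\BAD_2$ does not occur, Proposition~\ref{prop:one}(b)(iii) shows that the corresponding indicator in $A_\sigma$ equals $1$.

Consider any moment of the run, with schedule $\sigma$ and $i$ derivative moves so far. By telescoping, $L_t/L_t^W$ equals $A_\sigma B_\sigma$ times one factor smaller than $2^{-\lambda}$ for each derivative move. Therefore
\[
2^{-\lambda}\le L_t/L_t^W\le2^{3M+2\lambda-i\lambda}\le2^{\lambda(k/2+2-i)}.
\]
The first inequality holds because $\BAD_1$ does not occur with $s=0$ and $W'=\FF^n$. It follows that $i\le k/2+3<k$ and $L_t/L_t^W\le2^{\lambda n}$ at every moment. So the observer never aborts, and the last bound also holds at time $M$.

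Finally, $L_M^W/L_M^0$ is at most the number of $W$-classes. The posterior density of the true $f$ is thus
\[
L_M/L_M^0\le2^{\lambda n}\cdot2^{44kn^{d-1}}\le2^{\beta n^d}.
\]
Since $\lambda k/6=\Omega(n^d)$, the theorem follows.
\end{proof}

\subsection{Bounding the number of plane moves}\label{sec:planes}

We now prove Lemma~\ref{lem:planes}. Suppose that plane move $j$ occurs at time $t_j$, starts from $W_j$, and picks $\pi_j$. Let $m_j$ be the dimension added by derivative moves since the previous plane move, or since the start if $j=1$. Then $\sum_jm_j\le2k$. There are $2^{O(n\log n)}$ choices of $(t_j,m_j)_{j\le J}$. We fix one and show that it contributes probability $O(2^{-2kn})$, which suffices.

A \emph{chain} is a sequence $C=(W_1,\pi_1,\dots,W_J,\pi_J,W_{J+1})$ with $W_{J+1}=\FF^n$, in which $\dim W_1=m_1$, each $\pi_j$ is a plane in $\FF^n/W_j$, and, for $j<J$, the preimage of $\pi_j$ has codimension $m_{j+1}$ in $W_{j+1}$. Put $m_{J+1}=0$. Given the earlier entries, there are at most $4^n$ choices for $\pi_j$ and at most $2^{nm_j}$ for $W_j$.

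Let $I_t(W)$ be the indicator, as a function of $f$, that $W$ is $2\lambda$-spread at all times up to $t$. At plane move $j$ the subspace $W_j$ is $\lambda$-spread, so $I_{t_j}(W_j)=1$ unless $\BAD_1$ occurs. The observer picks $\pi_j$ with probability at most $G_j:=G_{\pi_j}^{W_j,t_j}(f)$. Define
\[
u_C^s=L_s\prod_{j=1}^JI_{\min(s,t_j)}(W_j).
\]
The probability we must bound is at most
\begin{equation}\label{eq:target}
\EE_Q\sum_Cu_C^{t_J}\,G_1\cdots G_J.
\end{equation}

\subsubsection{An iterated norm}

Let $u=(u_C)$ be a family of nonnegative functions, each invariant under $f\mapsto f+1$. For each initial segment $(W_1,\pi_1,\dots,W_j)$ of a chain we define a function $N_j[u]$ that is constant on $W_j$-classes. The segment is omitted from the notation. Put $N_{J+1}[u]=u_C$, and on each $W_j$-class put
\begin{equation}\label{eq:norm}
Y_{\pi_j}=\sum_{W_{j+1}}\EE\big[N_{j+1}[u]\ \big|\ \pi_j\text{-cell}\big],\qquad
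N_j[u]=\Big(\sum_{\pi_j}\|Y_{\pi_j}\|_{20}^{20}\Big)^{1/20}.
\end{equation}
The map $u\mapsto N_j[u]$ is monotone. Let $\Lambda_{J+1}=1$ and $\Lambda_j=2^{2n+h+nm_{j+1}}\Lambda_{j+1}$, so that $\Lambda_j=2^{O(kh)}$. The average of a nonnegative function over a cell is at most $2^h$ times its average over the class. Downward induction therefore gives
\begin{equation}\label{eq:crude}
u_C\le w\ \text{ for all $C$ extending the segment}\quad\Longrightarrow\quad N_j[u]\le\Lambda_j\,w^{W_j}.
\end{equation}

The next claim says that, up to a small error, a measurement multiplies $N_j$ by at most $R_\phi^{W_j}$.

\begin{claim}\label{claim:step}
Fix the first $s<M$ outcomes and put $\mu=\mu_{s+1}$. Write $N_j=N_j[u^s]$ and $N_j'=N_j[R_\phi u^s]$. If $j=J+1$ or $t_j>s$, then at every $f$,
\[
\big\|(N_j'-R_\phi^{W_j}N_j)_+\big\|_\mu\le(J+1-j)\big(\eta N_j+\Lambda_j2^{-\lambda}L_s^{W_j}\big).
\]
\end{claim}

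\begin{proof}
For $j=J+1$ both sides vanish. Let $j\le J$ and assume the claim for $j+1$. Write $W=W_j$ and $L=L_s$. Fix a $W$-class $\calA$, a plane $\pi=\pi_j$, a $\pi$-cell $\calB\subseteq\calA$, and a choice $W'$ of $W_{j+1}$. On $\calA$ define
\[
v=\frac{|\calA|}{|\calB|}\one_\calB\,N_{j+1},\qquad b=\EE_\calB N_{j+1}+2^{-\lambda}L^W.
\]
We check the hypotheses of Proposition~\ref{prop:one}(a). Clearly $\EE_\calA v\le b$. Every relevant $u_C^s$ is at most $w=L\,I_s(W)$, so~\eqref{eq:crude} gives $v\le2^h\Lambda_{j+1}w^{W'}\le2^\lambda w^{W'}$. By~\eqref{eq:truncated}, $w$ is $(2\lambda,L^W)$-bounded. So is $w^{W'}$, because the averaging operators commute. As $L^W\le2^\lambda b$, the function $v$ is $(4\lambda,b)$-bounded, and $4\lambda\le\delta n^{d-1}$. Hence
\begin{equation}\label{eq:mix}
\big\|\EE_\calB[R_\phi^{W'}N_{j+1}]-R_\phi^W\EE_\calB N_{j+1}\big\|_\mu\le\eta b.
\end{equation}

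Now use $N_{j+1}'\le R_\phi^{W'}N_{j+1}+(N_{j+1}'-R_\phi^{W'}N_{j+1})_+$ and average over $\calB$. Bound the first term by~\eqref{eq:mix}, and the second by Minkowski's inequality and the induction hypothesis. Since $\EE_\calB L^{W'}\le2^hL^W$, we obtain
\[
\big\|(\EE_\calB N_{j+1}'-R_\phi^W\EE_\calB N_{j+1})_+\big\|_\mu\le(J+1-j)\big(\eta\,\EE_\calB N_{j+1}+2^h\Lambda_{j+1}2^{-\lambda}L^W\big).
\]
Let $Y_\pi$ and $Y_\pi'$ be the functions in~\eqref{eq:norm} for $u^s$ and $R_\phi u^s$, and put $e_\pi=(Y_\pi'-R_\phi^WY_\pi)_+$. Summing over $W'$ shows that, at every point of $\calA$,
\begin{equation}\label{eq:error}
\|e_\pi\|_\mu\le(J+1-j)\big(\eta Y_\pi+2^{h+nm_{j+1}}\Lambda_{j+1}2^{-\lambda}L^W\big).
\end{equation}
The factor $R_\phi^W$ is constant on $\calA$ and does not depend on $\pi$. By the triangle inequality, $N_j'\le R_\phi^WN_j+(\sum_\pi\EE_\calA e_\pi^{20})^{1/20}$. Exchanging the order of the expectations gives
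\[
\big\|(N_j'-R_\phi^WN_j)_+\big\|_\mu\le\Big(\sum_\pi\EE_\calA\|e_\pi\|_\mu^{20}\Big)^{1/20}.
\]
Substituting~\eqref{eq:error} and using the triangle inequality once more proves the claim.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:planes}}

Put $t_0=0$. For $t_{j-1}\le s\le t_j$, define
\[
\Psi_j(s)=\EE_Q\sum_{(W_1,\pi_1,\dots,W_j)}G_1\cdots G_{j-1}\,N_j[u^s].
\]
Define $\Psi_{J+1}(t_J)$ by the same formula; it equals~\eqref{eq:target}. The product $G_1\cdots G_{j-1}$ is constant on $W_j$-classes and is determined by the first $t_{j-1}$ outcomes.

\emph{The initial value.} We have $u^0\le1$, and each sum over planes in~\eqref{eq:norm} costs a factor of at most $(4^n)^{1/20}$. Hence $\Psi_1(0)\le2^{2kn+nJ/10}$.

\emph{A measurement.} Let $t_{j-1}\le s<t_j$. The indicators decrease with time, so $u^{s+1}\le R_{s+1}u^s$. Monotonicity, Claim~\ref{claim:step} and $\EE_\mu R_\phi^{W_j}=1$ give
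\[
\EE_{\mu_{s+1}}N_j[u^{s+1}]\le(1+J\eta)N_j[u^s]+J\Lambda_j2^{-\lambda}L_s^{W_j}.
\]
There are $2^{O(kn)}$ segments, each $G_i$ is at most $2^n$, and $\EE_QL_s^{W_j}=1$. Therefore
\[
\Psi_j(s+1)\le(1+J\eta)\Psi_j(s)+2^{-\lambda/2}.
\]

\emph{A plane move.} Let $s=t_j$. On each $W_j$-class $\calA$, H\"older's inequality and Proposition~\ref{prop:one}(b)(ii) give
\[
\EE_\calA\sum_{\pi_j,W_{j+1}}G_jN_{j+1}[u^s]=\sum_{\pi_j}\EE_\calA[G_jY_{\pi_j}]\le\sum_{\pi_j}\|G_j\|_{20/19}\|Y_{\pi_j}\|_{20}\le2^{-n/2}N_j[u^s].
\]
Thus $\Psi_{j+1}(t_j)\le2^{-n/2}\Psi_j(t_j)$.

Combining the three estimates, and using $J=10k$ and $MJ\eta=o(1)$, we get
\[
\Psi_{J+1}(t_J)\le(1+J\eta)^M\big(2^{2kn+nJ/10-nJ/2}+M2^{-\lambda/2}\big)=O(2^{-2kn}).
\]
This proves Lemma~\ref{lem:planes} and completes the proof of Theorem~\ref{thm:main}.\qed

\section{Learning using entangled measurements}\label{sec:entangled}

The separable algorithm of~\cite{ABDY} spends $O(n^{d-1})$ fresh copies on each of the $n$ partial derivatives of $f$. If it is run coherently, the same copies serve for all of them. This uses the standard fact that a measurement with an almost certain outcome hardly disturbs the state~\cite{Aar}.

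\begin{proof}[Proof of Theorem~\ref{thm:entangled}]
Let $M=2^{d-1}(2n^{d-1}+n)$ and $\ket\Phi=\ket{\psi_f}^{\otimes M}$. As observed in~\cite{ABDY}, applying a Hadamard gate to qubit $i$ of $\ket{\psi_f}$ and measuring all qubits gives $(y,D_{e_i}f(y))$ for a uniform $y\in\FF^{n-1}$. Distinct polynomials of degree at most $d-1$ differ on at least a $2^{1-d}$ fraction of inputs. So $M$ such examples determine $D_{e_i}f$, except with probability at most $2^{2n^{d-1}}e^{-M2^{1-d}}\le2^{-n}$.

For $i=1,\dots,n$, do the following on the same $M$ copies. Apply the Hadamard gates, run Gaussian elimination reversibly on the unmeasured examples, and copy the resulting polynomial to a fresh register. Then undo the elimination and the Hadamard gates, and measure only that register. This is a projective measurement of the copies, and it takes polynomial time. Its projector $\Pi_i$ for the outcome $D_{e_i}f$ satisfies $\|(I-\Pi_i)\ket\Phi\|\le2^{-n/2}$. By the triangle inequality,
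\[
\|\Pi_n\cdots\Pi_1\ket\Phi-\ket\Phi\|\le n2^{-n/2}.
\]
So all $n$ outcomes are correct with probability $1-2^{-\Omega(n)}$. The coefficient in $f$ of any monomial containing $x_i$ can be read from $D_{e_i}f$.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Approximate learning}

A learner that makes no measurements achieves fidelity $2^{-n}$ by outputting a basis state. Any constant improvement of this exponent costs as many copies as exact learning, up to a constant factor.

\begin{corollary}
For every $d\ge3$ and $\gamma>0$ there is $c>0$ such that the following holds. Let $f\in\calP(n,d)$ be uniform. If an adaptive separable protocol uses at most $cn^d$ copies and outputs a description of a pure state $\ket\varphi$, then
\[
\Pr\big[|\langle\varphi|\psi_f\rangle|^2>2^{-(1-\gamma)n}\big]\le2^{-cn^2}.
\]
\end{corollary}

\begin{proof}
By~\eqref{eq:level1}, for each $\ket\varphi$ the polynomials with such a large fidelity have density at most $2^{-\delta n^d}$. Apply Theorem~\ref{thm:main} with $\beta=\delta/2$. The probability is at most $2^{-cn^2}+2^{-\delta n^d/2}$, and we decrease $c$ to absorb the second term.
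\end{proof}

\subsection{Generalized phase states}

A generalized phase state has amplitudes $2^{-n/2}e^{2\pi if(x)/q}$, where $f$ is a multilinear polynomial of degree at most $d$ with coefficients in $\mathbb Z_q$.

\begin{corollary}
For fixed $d\ge3$ and fixed even $q$, learning generalized phase states with adaptive separable measurements has sample complexity $\Theta(n^d)$.
\end{corollary}

\begin{proof}
A separable algorithm using $O(n^d)$ copies is given in~\cite{ABDY}. As noted there, multiplying the coefficients of a binary polynomial by $q/2$ exhibits every binary phase state as a generalized one. The lower bound therefore follows from Theorem~\ref{thm:main}.
\end{proof}

\begin{thebibliography}{BEGMS26}\small

\bibitem[Aar05]{Aar} S.~Aaronson. Limitations of quantum advice and one-way communication. \emph{Theory of Computing}, 1, 2005.

\bibitem[AAGW26]{AAGW} O.~Alrabiah, S.~Arunachalam, S.~Grewal, and J.~Wright. No low-degree tests for quantum states. arXiv:2608.00265, 2026.

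\bibitem[ABDY22]{ABDY} S.~Arunachalam, S.~Bravyi, A.~Dutt, and T.~J.~Yoder. Optimal algorithms for learning quantum phase states. arXiv:2208.07851, 2022.

\bibitem[AGMR24]{AGMR} O.~Alrabiah, J.~Goodman, J.~Mosheiff, and J.~Ribeiro. Low-degree polynomials are good extractors. arXiv:2405.10297, 2024.

\bibitem[AS26]{AS} S.~Arunachalam and L.~Schatzki. Optimal stabilizer testing and learning with limited quantum memory. arXiv:2607.02444, 2026.

\bibitem[BEGMS26]{BEGMS} L.~Bittel, J.~Eisert, W.~Gong, A.~A.~Mele, and L.~Schatzki. Adaptivity is all you need: Optimal stabilizer learning using just single-copy measurements. arXiv:2610.02031, 2026.

\bibitem[BHL12]{BHL} I.~Ben-Eliezer, R.~Hod, and S.~Lovett. Random low-degree polynomials are hard to approximate. \emph{Computational Complexity}, 21, 2012.

\bibitem[CCHL21]{CCHL} S.~Chen, J.~Cotler, H.-Y.~Huang, and J.~Li. Exponential separations between learning with and without quantum memory. In \emph{FOCS}, 2021.

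\bibitem[CHLLS22]{CHLLS} S.~Chen, B.~Huang, J.~Li, A.~Liu, and M.~Sellke. When does adaptivity help for quantum state learning? arXiv:2206.05265, 2022.

\bibitem[GGHNY24]{GGHNY} A.~Golovnev, Z.~Guo, P.~Hatami, S.~Nagargoje, and C.~Yan. Hilbert functions and low-degree randomness extractors. arXiv:2405.10277, 2024.

\bibitem[GPW17]{GPW} M.~G\"o\"os, T.~Pitassi, and T.~Watson. Query-to-communication lifting for BPP. In \emph{FOCS}, 2017.

\bibitem[GRT17]{GRT} S.~Garg, R.~Raz, and A.~Tal. Extractor-based time-space lower bounds for learning. arXiv:1708.02639, 2017.

\bibitem[LN22]{LN} A.~Lowe and A.~Nayak. Lower bounds for learning quantum states with single-copy measurements. arXiv:2207.14438, 2022.

\bibitem[ZL26]{ZL} J.~Zhou and F.~Leditzky. A mixing time method for estimating the sample complexity of quantum state discrimination. arXiv:2609.40182, 2026.

\end{thebibliography}
\end{document}
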